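\documentclass[reqno]{amsart}
\usepackage{amssymb,mathtools,enumerate,thmtools,thm-restate,hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\calO}{\mathcal{O}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calB}{\mathcal{B}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\rmW}{\mathrm{W}}
\newcommand{\rmL}{\mathrm{L}}
\newcommand{\rmV}{\mathrm{V}}
\newcommand{\D}{\mathrm{D}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\ev}{ev}
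\DeclareMathOperator{\ord}{ord}

\title{Irreducible tanh neural networks of any depth are a manifold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Bioli, Gonnella, Marcati and Pichi showed that irreducible tanh networks with one hidden layer form a smooth embedded submanifold of the Sobolev spaces $\rmW^{\ell,p}$, and left the deep case open. We prove the statement for every depth and all widths, with no genericity assumption on the weights. The central point is that networks with diverging parameters cannot approach an irreducible network of the same architecture. This remains true when convergence is known at only $2N+1$ generic inputs, where $N$ is the number of parameters. As a result, these evaluations embed the whole manifold in a Euclidean space, and a Lipschitz inverse estimate holds without any a priori bound on the competing network. We also count the connected components for every architecture, and we extend the manifold theorem to the SiLU and to the tanh form of the GELU. The proof combines o-minimality with differential algebra.

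\bigskip\noindent
\textsc{Keywords.} Deep neural networks, Neuromanifold, Inverse stability, O-minimality, Differential algebra

\smallskip\noindent
\textsc{MSC 2020.} 58D15 (primary); 68T07, 12H05, 03C64 (secondary)
\end{abstract}
\maketitle

\section{Introduction and main result}

The functions computed by a fixed neural architecture are often treated as points of a manifold. Bioli, Gonnella, Marcati and Pichi \cite{BGMP} justified this for tanh networks with one hidden layer: once networks with redundant neurons are discarded, what remains is an embedded submanifold of every Sobolev space on a bounded open set. They list deep networks and other activations as open directions.

Theorem~\ref{thm:main} settles the first of these for all fully connected feedforward architectures. Modulo its symmetries, the map from irreducible parameters to functions is already known to be injective \cite{VB} and an immersion \cite{GT}. An injective immersion can still accumulate on its own image, and we have to exclude this. In a deep network, one layer can amplify arbitrarily small cancellations in the preceding one, so the explicit description of limits used in \cite{BGMP} is no longer available.

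We replace that description by a tower of differential fields $F_0\subset F_1\subset\cdots$, each obtained from the previous one by solving linear differential equations. Three facts drive the argument. (i) However the parameters diverge, a limit of networks with $k$ hidden layers lies, locally, in $F_k$. (ii) The neurons in layer $k+1$ of an irreducible network have poles that no solution of a linear differential equation over $F_k$ can have. (iii) Consequently, each neuron in the last hidden layer of an irreducible limit is the limit of a neuron in the same layer of the approximating networks. Counting neurons and inducting on the depth then bounds all the parameters (Theorem~\ref{thm:boundedness}).

The same argument covers some other activations (Theorem~\ref{thm:silu}). Once the embedding is known, the connected components can be counted from the widths alone (Theorem~\ref{thm:components}).

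\subsection{Main result}
Fix a number $L\ge1$ of hidden layers and widths $n_0,\dots,n_{L+1}\ge1$, and put $d=n_0$, $d'=n_{L+1}$. Fix also a nonempty bounded open set $\Omega\subset\R^d$, an order $\ell\in\N=\{0,1,\dots\}$ and an exponent $p\in[1,\infty]$, and put $\rmV=\rmW^{\ell,p}(\Omega,\R^{d'})$.

\begin{definition}
A \emph{parameter} is a list $\theta=(W^k,b^k)_{k=1}^{L+1}$ with $W^k\in\R^{n_k\times n_{k-1}}$ and $b^k\in\R^{n_k}$. We regard it as a point of $\R^N$, where $N=\sum_{k=1}^{L+1}n_k(n_{k-1}+1)$. Given an analytic activation $\sigma:\R\to\R$, acting on vectors entry by entry, set
\[
h^0_\theta(x)=x,\qquad q^k_\theta=W^kh^{k-1}_\theta+b^k,\qquad h^k_\theta=\sigma(q^k_\theta).
\]
The \emph{network} with parameter $\theta$ is $u_\theta=q^{L+1}_\theta:\R^d\to\R^{d'}$. The \emph{realization map} is $\rho:\R^N\to\rmV$, $\rho(\theta)=u_\theta|_\Omega$.
\end{definition}

The next definition is Sussmann's \cite{Sussmann} when $L=1$. In general it is the regularity condition of \cite{VB}, in the form given in \cite[Definition~1.2]{GT}.

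\begin{definition}\label{def:irr}
A parameter is \emph{irreducible} if, in every hidden layer $1\le k\le L$,
\begin{enumerate}[(i)]
\item each row $W^k_{i,:}$ is nonzero;
\item $(W^k_{i,:},b^k_i)\neq\pm(W^k_{j,:},b^k_j)$ whenever $i\ne j$;
\item each column $W^{k+1}_{:,i}$ is nonzero.
\end{enumerate}
These parameters form an open set $\Theta\subset\R^N$.
\end{definition}

Let $S=2N+1$. For $X=(x_1,\dots,x_S)\in(\R^d)^S$ and a network $u$, write $\ev_X(u)=(u(x_i))_{i=1}^S$. A statement holds for \emph{generic} $X$ if it holds outside a closed null set that depends only on $\sigma$ and on the widths. In particular, one $X$ serves all parameters at once.

\begin{restatable}[Irreducible deep tanh networks are a manifold]{theorem}{mainthm}\label{thm:main}
Let $\sigma=\tanh$. For every depth and all widths, $\M=\rho(\Theta)$ is an $N$-dimensional smooth embedded submanifold of $\rmW^{\ell,p}(\Omega,\R^{d'})$, and it is relatively open in the closure of $\rho(\R^N)$. For generic $X$, the map $\ev_X:\M\to\R^{(2N+1)d'}$ is a smooth embedding.
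\end{restatable}

The boundedness theorem behind this result holds for a larger class of activations.

\begin{definition}
An activation is \emph{admissible} if
\[
\sigma(s)=\alpha(s)+\beta(s)\tanh\psi(s),
\]
where $\alpha,\beta,\psi$ are real polynomials, $\beta\ne0$ is even or odd, and $\psi$ is odd and strictly increasing.
\end{definition}

Besides $\tanh$ and the logistic sigmoid, this includes the SiLU and the tanh form of the GELU,
\begin{equation}\label{eq:silu}
\frac s2\Bigl(1+\tanh\frac s2\Bigr),\qquad
\frac s2\Bigl(1+\tanh\bigl(\sqrt{2/\pi}\,(s+0.044715\,s^3)\bigr)\Bigr).
\end{equation}

\begin{restatable}[Boundedness in any depth]{theorem}{boundedness}\label{thm:boundedness}
Let $\sigma$ be admissible and $X$ generic. Let $\theta\in\Theta$, and let $(\theta_m)_m$ be any sequence in $\R^N$. If $\ev_X(u_{\theta_m})\to\ev_X(u_\theta)$, or if $u_{\theta_m}\to u_\theta$ in $\rmL^p(\Omega,\R^{d'})$, then $(\theta_m)_m$ is bounded.
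\end{restatable}

Let $G$ be the finite group of permutations and sign changes of hidden neurons (see Section~\ref{sec:redundancy}).

\begin{corollary}[Lipschitz inverse stability]\label{cor:lipschitz}
Let $\sigma=\tanh$, let $X$ be generic and let $\Xi\subset\Theta$ be compact. There is a constant $C$ such that, for all $\theta\in\Xi$ and all $\eta\in\R^N$,
\[
\min\{1,\dist(\eta,G\theta)\}\le C\min\Bigl\{\|u_\eta-u_\theta\|_{\rmL^1(\Omega)},\ \max_{i\le S}|u_\eta(x_i)-u_\theta(x_i)|\Bigr\}.
\]
\end{corollary}

\begin{remark}\label{rem:sharp}
For $\tanh$, Theorem~\ref{thm:boundedness} fails at every $\theta\notin\Theta$, because $\rho$ is then constant on a line through $\theta$. If (i) fails, trade the outgoing weights of the constant neuron against the next bias. If (ii) fails, trade the outgoing weights of the two neurons against each other. If (iii) fails, vary the bias of the unused neuron.

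Some assumption on the activation is needed as well. The softplus $\sigma(s)=\log(1+e^s)$ satisfies
\[
\sigma\bigl(\sigma(x+\sigma(-b))+b\bigr)-\sigma(b)=\sigma(x)\qquad\text{for all }b\in\R.
\]
For $L=2$ this is an unbounded family of irreducible parameters with a single realization.
\end{remark}

\begin{restatable}[Connected components]{theorem}{components}\label{thm:components}
Let $\sigma=\tanh$ and $\calB=\{1\le k\le L:n_{k-1}=n_{k+1}=1\}$. Put $\chi=1$ if $d=d'=1$ and no two consecutive widths both exceed $1$, and $\chi=0$ otherwise. The number of connected components of $\M$ is
\[
\prod_{k\in\calB}\bigl(\lfloor n_k/2\rfloor+1\bigr)+\chi\prod_{k\in\calB}\lceil n_k/2\rceil .
\]
\end{restatable}

For $L=1$ this gives $n_1+1$ if $d=d'=1$ and $1$ otherwise, as in \cite{BGMP}. As observed there for one layer, results for $\tanh$ transfer to the logistic sigmoid by a linear change of parameters. The activations \eqref{eq:silu} need one more condition, since they satisfy $\sigma(-s)=\sigma(s)-s$ and the linear terms of several neurons may cancel.

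\begin{theorem}[SiLU and GELU]\label{thm:silu}
Let $\sigma$ be one of the functions \eqref{eq:silu}. Let $\Theta'\subset\Theta$ be the open dense set on which
\begin{equation}\label{eq:iv}
\sum_{i\in I}W^{k+1}_{:,i}W^k_{i,:}\ne0\qquad\text{for all }1\le k\le L,\quad\emptyset\ne I\subset\{1,\dots,n_k\}.
\end{equation}
Then Theorem~\ref{thm:main} and Corollary~\ref{cor:lipschitz} hold for $\sigma$, with $\Theta'$ in place of $\Theta$ and the subgroup $G'\subset G$ of permutations in place of $G$.
\end{theorem}

\subsection{Related work and context}
The closest work is \cite{BGMP}. For $L=1$ and $\sigma=\tanh$, it proves the submanifold assertion of Theorem~\ref{thm:main}, the $\rmL^p$ case of Theorem~\ref{thm:boundedness}, and Theorem~\ref{thm:components}. We take several ideas from it: expanding clusters of neurons by divided differences, clearing the denominators of the other neurons, dividing by the largest coefficient, matching neurons by counting, and restricting to lines. Our Proposition~\ref{prop:structure} is its local structure result with the coefficients moved to a differential field. The new work lies in controlling these fields from one layer to the next.

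Identifiability of deep tanh networks was proved by Fefferman \cite{Fefferman} under genericity assumptions, and by Vla\v{c}i\'c and B\"olcskei \cite{VB} for all irreducible parameters. Injectivity of the differential is due to Fukumizu \cite{Fukumizu} for one hidden layer and to Grohs and Tr\"odler \cite[Theorem~1.3]{GT} for any depth. The search for a pole that belongs to a single neuron comes from \cite{Fefferman,VB} and is also used in \cite{BGMP,GT}. We reprove identifiability and full rank only because we need them for other activations. Grohs and Tr\"odler also obtain Lipschitz stability from $2N+1$ generic samples when both parameters lie in a compact subset of $\Theta$ \cite[Theorem~1.4]{GT}. In Corollary~\ref{cor:lipschitz}, one of the two ranges over all of $\R^N$. The dimension count leading to $2N+1$ goes back to Sontag \cite{Sontag}; see also \cite{Amir}. Lemma~\ref{lem:sampling} adapts it from equality to convergence.

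Sets of networks are in general not closed, and their realization maps are not globally inverse stable \cite{PRV}. Fern\'andez \cite{Fernandez} describes how the parameters of deep tanh networks degenerate when the limit is not representable. Theorem~\ref{thm:boundedness} goes in the other direction, showing that they cannot degenerate when the limit is irreducible. Symmetries of activations with linear odd part, which motivate \eqref{eq:iv}, are studied for instance in \cite{Theiss}.

Our tower is a variant of the hierarchy of $\mathrm D^n$-finite functions, whose structure Jim\'enez-Pastor, Pillwein and Singer \cite{JPS} analyzed by differential Galois theory. Treating limits of definable families as residues in a valued field is standard in o-minimality \cite{DL}, and the manipulation of logarithmic derivatives in Lemma~\ref{lem:expsums} is in the style of \cite{ADH}.

\subsection{Structure of the paper}
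Section~\ref{sec:redundancy} introduces the symmetries and the tower of fields, and states the independence result on which everything rests. Section~\ref{sec:boundedness} proves Theorem~\ref{thm:boundedness}, starting from scalar inputs. Section~\ref{sec:manifold} deduces the remaining results. The independence and identifiability statements are proved in the appendices.

\subsection{Notation}
From now on $\sigma$ is admissible, $|\cdot|$ is the Euclidean norm, and $B(x,r)$ is an open ball. Empty products equal $1$. The derivation of a differential field is written $\partial$, while $\sigma'$ and $\sigma^{(r)}$ are ordinary derivatives of the activation.

\emph{Definable} means definable with real parameters in the real field with exponentiation. Thus $(\theta,x)\mapsto u_\theta(x)$ is definable, and so are derivatives and pointwise limits of definable functions. This structure is o-minimal \cite{Wilkie}, and we use the following consequences \cite[Chapters~3, 4, 6, 7]{vdD}.
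\begin{enumerate}[(O1)]
\item A definable function of one variable is piecewise $C^1$ and monotone, with finitely many pieces. In particular, it has one-sided limits in $[-\infty,\infty]$.
\item Given finitely many definable sets and functions, there is a cell decomposition that partitions the sets and on whose cells the functions are $C^1$.
\item Definable maps do not increase dimension. If a definable map has image of dimension at most $a$ and fibers of dimension at most $b$, its domain has dimension at most $a+b$. For nonempty definable $Y$, $\dim(\operatorname{cl}Y\setminus Y)<\dim Y$. A definable subset of $\R^n$ has dimension less than $n$ exactly when its interior is empty, and it is then null.
\item If $(Y_t)_{t>0}$ is a definable family of nonempty sets, there is a definable map $t\mapsto\eta(t)\in Y_t$.
\end{enumerate}

\section{Redundancy and independence in deep realizations}\label{sec:redundancy}

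An element of $G$ is a list $(Q_1,\dots,Q_L)$ of signed permutation matrices of sizes $n_1,\dots,n_L$. With $Q_0$ and $Q_{L+1}$ equal to the identity, it acts by
\[
(W^k,b^k)\longmapsto(Q_kW^kQ_{k-1}^\top,\,Q_kb^k).
\]
The action is isometric and preserves $\Theta$. It is free on $\Theta$: if a parameter is fixed and $Q_{k-1}$ is the identity, then (i) and (ii) force $Q_k$ to be the identity. For $\sigma=\tanh$ the action preserves $u_\theta$. The subgroup $G'$ preserves $\Theta'$, and it preserves $u_\theta$ for every $\sigma$.

As in \cite{BGMP}, we often restrict to lines. The function $x\mapsto u_\theta(x_0+xv)$, $x\in\R$, is a network whose first layer is $(W^1v,W^1x_0+b^1)$ and whose other layers are unchanged. Let $w_i$ be the rows of $W^1$. Call $v$ \emph{good} for $\theta\in\Theta$ if it is orthogonal to no nonzero vector among the $w_i$ and $w_i\pm w_j$. Good directions have full measure, so they include a basis of $\R^d$. For good $v$ and any $x_0$, the restricted parameter is irreducible. Indeed $w_iv\ne0$, and if $(w_iv,w_ix_0+b^1_i)=\epsilon(w_jv,w_jx_0+b^1_j)$ with $\epsilon=\pm1$, then $w_i=\epsilon w_j$, hence $b^1_i=\epsilon b^1_j$ and $i=j$.

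Let $H$ be the field of germs at $0^+$ of definable functions of one variable $x$. It is real closed and closed under $\exp$, and $\partial=d/dx$ is a derivation on it with constants $\R$ (see \cite{Miller}). Hence $H_\C=H[\ii]$ is an algebraically closed differential field with constants $\C$.

\begin{definition}
A \emph{base field} is an algebraically closed differential subfield $F\subset H_\C$ containing $\C$. An element of $H_\C$ is \emph{D-finite over $F$} if it is annihilated by a nonzero operator $\sum_ra_r\partial^r$ with $a_r\in F$. We write $F^+$ for the algebraic closure in $H_\C$ of the field generated by these elements. A germ $q\in F\cap H$ is \emph{essential over $F$} if $e^{\psi(q)}\notin F$.
\end{definition}

An element is D-finite exactly when its derivatives span a finite-dimensional space over $F$. The D-finite elements therefore form an $F$-vector space that contains $F$ and is closed under $\partial$, and $F^+$ is again a base field. If $q\in F\cap H$, then $e^{\psi(q)}$ is D-finite over $F$, so $\sigma^{(r)}(q)\in F^+$ for all $r$. If $q$ is essential, then it is nonconstant and $-q$ is essential too. Our tower is
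\[
F_0=\text{the algebraic closure of $\C(x)$ in $H_\C$},\qquad F_{k+1}=F_k^+ .
\]

\begin{restatable}[Independence over a differential field]{proposition}{independence}\label{prop:indep}
Let $F$ be a base field, and let $q_1,\dots,q_n$ be essential over $F$, with $q_i\ne\pm q_j$ for $i\ne j$. Let
\[
g=c_0+\sum_{j=1}^n\sum_{r=0}^Rc_{j,r}\,\sigma^{(r)}(q_j),
\]
where $c_0,c_{j,r}\in F$ and some $c_{j,r}$ is nonzero. Then:
\begin{enumerate}[(a)]
\item $g$ is not D-finite over $F$; in particular, $g\ne0$;
\item if $g\in H$, then $g$ is essential over $F^+$.
\end{enumerate}
\end{restatable}

The proof is in Appendix~\ref{app:indep}. Part (b) implies that an irreducible network climbs one step of the tower with each layer.

\begin{corollary}\label{cor:layers}
Let $d=1$, $\theta\in\Theta$ and $1\le k\le L$. The germs $q^k_{\theta,1},\dots,q^k_{\theta,n_k}$ are essential over $F_{k-1}$ and pairwise distinct up to sign. The germs $1,h^k_{\theta,1},\dots,h^k_{\theta,n_k}$ are linearly independent over $F_{k-1}$.
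\end{corollary}

\begin{proof}
In each layer, the second assertion follows from the first by Proposition~\ref{prop:indep}(a). For $k=1$, the first follows from (i) and (ii), because the exponential of a nonconstant polynomial is transcendental over $\C(x)$. Suppose that both hold in layer $k<L$. The rows of $W^{k+1}$ are nonzero, so each $q^{k+1}_{\theta,i}$ is essential over $F_k$ by Proposition~\ref{prop:indep}(b). These germs are distinct up to sign by (ii) and the linear independence in layer $k$.
\end{proof}

We shall also need the fibers of $\rho$. For $\tanh$, the next lemma is essentially the identifiability theorem of \cite{VB}. We prove both cases in Appendix~\ref{app:ident}. The lemma is not used in the proof of Theorem~\ref{thm:boundedness}.

\begin{restatable}{lemma}{identifiability}\label{lem:ident}
Let $\eta\in\R^N$ and $u_\eta=u_\theta$ on $\R^d$. If $\sigma=\tanh$ and $\theta\in\Theta$, then $\eta\in G\theta$. If $\sigma$ is one of the functions \eqref{eq:silu} and $\theta\in\Theta'$, then $\eta\in G'\theta$.
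\end{restatable}

\section{Proof of the boundedness theorem}\label{sec:boundedness}

We first treat scalar inputs and parameters that move along a definable curve. We then pass to sequences, to several inputs, and to finitely many samples.

\subsection{The one-dimensional case}
The argument has four steps.
\begin{enumerate}[(1)]
\item \emph{Limits.} Definable functions of the input $x$ and of the curve parameter $t$ form a differential field, in which the limit $t\to\infty$ commutes with differentiation (Lemma~\ref{lem:limits}).
\item \emph{Depth.} Adjoining exponentials moves limits at most one step up the tower (Lemma~\ref{lem:expsums}).
\item \emph{The last layer.} Up to a D-finite term, the limit comes from the neurons whose preactivations have essential limits (Proposition~\ref{prop:structure}).
\item \emph{Induction.} An irreducible limit uses up all neurons of the last hidden layer, which can then be removed (Lemma~\ref{lem:curve}).
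\end{enumerate}

A \emph{tail} is a set $\{(x,t):0<x<\delta,\ t>\tau(x)\}$ with $\delta>0$ and $\tau:(0,\delta)\to\R$ continuous and definable. The intersection of two tails is a tail. Consider, in a cell decomposition of the plane, the top cell over an interval $(0,\delta)$. By (O2), every definable subset of $\R^2$ either contains a tail or is disjoint from one, and every definable function on a tail is $C^1$ and of constant sign on a smaller tail.

Let $\K$ be the set of definable functions on tails, two being identified if they agree on a tail. It is an ordered field with derivation $\partial=\partial/\partial x$, and it is closed under $\exp$. It contains $H$ and the field $\calC$ of elements that depend on $t$ alone.

For $f\in\K$, the limit $\lim_{t\to\infty}f(x,t)$ exists in $[-\infty,\infty]$ by (O1) and is definable in $x$. It is therefore either finite for all small $x>0$ or infinite for all small $x>0$. Let $\calO$ be the ring of those $f$ for which it is finite, and let $\bar f\in H$ be the germ of the limit. The following properties are immediate.
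\begin{itemize}
\item If $\Phi:\R^n\to\R$ is continuous and definable and $f_i\in\calO$, then $\Phi(f_1,\dots,f_n)$ lies in $\calO$ and has limit $\Phi(\bar f_1,\dots,\bar f_n)$.
\item If $f\notin\calO$, then $1/f$ has limit $0$. The units of $\calO$ are its elements with nonzero limit.
\item If finitely many elements, not all zero, are divided by one of largest absolute value, then the quotients lie in $\calO$ and one of them is $1$.
\end{itemize}
For nonzero $f,g\in\K$, we write $f\asymp g$ if $f/g$ is a unit of $\calO$.

\begin{lemma}\label{lem:limits}
Let $f\in\K$.
\begin{enumerate}[(a)]
\item If $f\in\calO$, then $\partial f\in\calO$ and $\overline{\partial f}=\partial\bar f$.
\item If $f\ne0$ and $\partial f/f\in\calO$, then $f\asymp c$ for some $c\in\calC^\times$.
\end{enumerate}
\end{lemma}

\begin{proof}
A tail over $(0,\delta)$ contains $[x_1,x_2]\times\{t\}$ whenever $0<x_1<x_2<\delta$ and $t$ is large enough.

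(a) After subtracting $\bar f$, we may assume $\bar f=0$. Suppose that $\partial f$ does not have limit $0$. Then $|\partial f|>\omega$ for some positive $\omega\in H$: take half the limit of $|\partial f|$, or $1$ if that limit is infinite. Choose a tail on which this inequality holds, $f$ is $C^1$, $\omega$ is continuous and positive, and $f(x,t)\to0$ for each $x$. For $x_1<x_2$ as above and large $t$, the mean value theorem gives
\[
|f(x_2,t)-f(x_1,t)|\ge(x_2-x_1)\min_{[x_1,x_2]}\omega>0 .
\]
The left-hand side tends to $0$, which is a contradiction.

(b) Choose a tail on which $f$ is $C^1$ and nowhere zero, and $|\partial f/f|\le\omega$ with $\omega=1+|\overline{\partial f/f}|$ continuous. Fix $x_1\in(0,\delta)$ and put $c(t)=f(x_1,t)$. For each $x\in(0,\delta)$ and all large $t$,
\[
\Bigl|\log\frac{f(x,t)}{c(t)}\Bigr|\le\Bigl|\int_{x_1}^x\omega\Bigr| .
\]
Hence the limit of $f/c$ is finite and nonzero.
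\end{proof}

Let $K$ be a differential field with $\calC\subset K\subset\K$, and put $\overline K=\{\bar f:f\in K\cap\calO\}$. A \emph{monomial} over $K$ is an element $\mu=ce^\lambda$ with $c\in K^\times$ and $\lambda\in K$. Monomials form a multiplicative group and satisfy $\partial\mu/\mu\in K$. An \emph{exponential sum} over $K$ is a finite sum of monomials. The quotients of exponential sums form a differential field $K^{\exp}\supset K$.

\begin{lemma}\label{lem:expsums}
Let $F$ be a base field containing $\overline K$.
\begin{enumerate}[(a)]
\item If an exponential sum $Z$ over $K$ lies in $\calO$, then $\bar Z$ is D-finite over $F$.
\item Every nonzero exponential sum $Z$ over $K$ satisfies $Z\asymp\mu$ for some monomial $\mu$ over $K$.
\item $\overline{K^{\exp}}\subset F^+$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $Z=\mu_1+\dots+\mu_n$ with monomials $\mu_j$.

(a) All derivatives of $Z$ lie in the $K$-span of the $\mu_j$. Hence $\sum_{r=0}^na_r\partial^rZ=0$ with $a_r\in K$ not all zero. Dividing by the largest coefficient, we may assume that all $a_r$ lie in $\calO$ and that one equals $1$. Lemma~\ref{lem:limits}(a) gives the nontrivial equation $\sum_r\bar a_r\partial^r\bar Z=0$.

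(b) We use induction on $n$, the case $n=1$ being trivial. Put
\[
a=\partial\mu_1/\mu_1\in K,\qquad b=\partial Z/Z-a .
\]
Then $b$ is the logarithmic derivative of $Z/\mu_1$. If $b\in\calO$, Lemma~\ref{lem:limits}(b) gives $Z\asymp c\mu_1$ with $c\in\calC^\times$, as required.

Suppose that $b\notin\calO$. Then
\[
bZ=\partial Z-aZ=\sum_{j=2}^n(\partial\mu_j/\mu_j-a)\mu_j
\]
is a nonzero sum of fewer than $n$ monomials. By induction, $bZ=v\mu$ with $\mu$ a monomial and $v$ a unit of $\calO$. Taking logarithmic derivatives, and using $\partial b/b=-b\,\partial(1/b)$, we find
\[
\frac{\partial\mu}{\mu}-a=b\Bigl(1-\partial\Bigl(\frac1b\Bigr)-\frac1b\,\frac{\partial v}{v}\Bigr).
\]
Since $1/b$ has limit $0$, Lemma~\ref{lem:limits}(a) shows that the factor in parentheses has limit $1$. Thus $c=\partial\mu/\mu-a$ lies in $K^\times$ and $b\asymp c$. It follows that $Z\asymp\mu/c$.

(c) Let $f=Z_1/Z_2\in\calO$, with exponential sums $Z_1,Z_2$. By (b), after dividing both by a monomial we may assume that $Z_2$ is a unit of $\calO$. Then $Z_1=fZ_2\in\calO$, and $\bar f=\bar Z_1/\bar Z_2\in F^+$ by (a).
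\end{proof}

Define $K_0=\calC(x)$ and $K_{k+1}=K_k^{\exp}$. A nonzero polynomial in $\calC[x]$, divided by its largest coefficient, has a nonzero real polynomial as its limit. So every $f\in K_0^\times$ is the product of an element of $\calC$ and a unit of $\calO$ with limit in $\R(x)$. This shows $\overline{K_0}\subset\R(x)$, and Lemma~\ref{lem:expsums}(c) yields
\begin{equation}\label{eq:depth}
\overline{K_k}\subset F_k\qquad\text{for all }k\ge0.
\end{equation}

We next consider a single layer. Let $K$ and $F$ be as in Lemma~\ref{lem:expsums}, and let $y_1,\dots,y_n\in K$. Call an index $j$ \emph{essential} if $y_j\in\calO$ and $\bar y_j$ is essential over $F$. Group the essential indices into \emph{clusters} $J$ according to the value of $\bar y_j$ up to sign. For each cluster choose, with either sign, a \emph{center} $z_J$ such that $\bar y_j=\pm z_J$ for $j\in J$.

\begin{proposition}[Limits of one layer]\label{prop:structure}
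Let $a_0,\dots,a_n\in K$, and suppose that $f=a_0+\sum_{j=1}^na_j\sigma(y_j)$ lies in $\calO$. Then there are $c_{J,r}\in F$ such that
\[
\bar f-\sum_J\sum_{r=0}^{|J|-1}c_{J,r}\,\sigma^{(r)}(z_J)
\]
is D-finite over $F$. Moreover, $a_j\in\calO$ whenever $\{j\}$ is a cluster.
\end{proposition}

\begin{proof}
By admissibility, $\sigma(-s)$ equals $\pm\sigma(s)$ plus a polynomial in $s$. Replacing $y_j$ by $-y_j$ therefore changes $a_j$ at most by a sign, and $a_0$ by an element of $K$. So we may assume that $\bar y_j=z_J$ for all $j\in J$. Write $f=f_0+f_1$, where $f_1$ is the sum of the terms with essential index.

\emph{Step 1: the clusters.} For $J=\{j_1,\dots,j_\kappa\}$, Newton's interpolation formula gives
\[
\sum_{j\in J}a_j\sigma(y_j)=\sum_{r=0}^{\kappa-1}A_{J,r}\,\sigma[y_{j_1},\dots,y_{j_{r+1}}],\qquad
A_{J,r}=\sum_{j\in J}a_j\prod_{i=1}^r(y_j-y_{j_i})\in K .
\]
The divided difference $\sigma[s_0,\dots,s_r]$ is continuous on $\R^{r+1}$ and equals $\sigma^{(r)}(s)/r!$ when all nodes equal $s$ \cite{deBoor}. It is definable, being the continuous extension of an explicit formula for distinct nodes. Hence the factor multiplying $A_{J,r}$ lies in $\calO$ and has limit $\sigma^{(r)}(z_J)/r!$.

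\emph{Step 2: the other neurons.} We claim that if $c\in K^\times$ and $f_0/c\in\calO$, then the limit of $f_0/c$ is D-finite over $F$. For each inessential $j$, consider the monomial $E_j=e^{-2|\psi(y_j)|}\in\calO$. If $y_j\notin\calO$, then $\bar E_j=0$. Otherwise $\bar y_j\in F$ is not essential, and $\bar E_j=e^{\pm2\psi(\bar y_j)}\in F$. The product $\Delta=\prod_j(1+E_j)$ over the inessential indices thus has limit in $F^\times$. Since
\[
\tanh\psi(y_j)=\pm\frac{1-E_j}{1+E_j},
\]
the element $\Delta f_0/c$ is an exponential sum over $K$. The claim follows from Lemma~\ref{lem:expsums}(a) on dividing by $\bar\Delta$.

\emph{Step 3: the coefficients lie in $\calO$.} Suppose that some $A_{J,r}$ does not, and let $c$ be one of largest absolute value. Then $c\notin\calO$, so $f/c$ has limit $0$. By Step~1, $f_1/c$ has limit
\[
g=\sum_{J,r}\frac{1}{r!}\,\overline{(A_{J,r}/c)}\;\sigma^{(r)}(z_J),
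\]
whose coefficients lie in $F$ and are not all zero. Hence $f_0/c$ has limit $-g$, and $g$ is D-finite by Step~2. This contradicts Proposition~\ref{prop:indep}(a).

Thus all $A_{J,r}$ lie in $\calO$, and so do $f_1$ and $f_0$. Take $c_{J,r}=\bar A_{J,r}/r!$ and apply Step~2 with $c=1$. The last assertion holds because $A_{\{j\},0}=a_j$.
\end{proof}

\begin{lemma}[Convergence along definable curves]\label{lem:curve}
Let $d=1$ and $\theta\in\Theta$. Let $\eta:(0,\infty)\to\R^N$ be definable, and suppose that $u_{\eta(t)}(x)\to u_\theta(x)$ as $t\to\infty$ for all small $x>0$. Then $\eta(t)$ converges to some $\eta_*\in\R^N$, and there are signed permutation matrices $Q_k$ with $q^k_{\eta_*}=Q_kq^k_\theta$ on $\R$ for $1\le k\le L$.
\end{lemma}

\begin{proof}
We use induction on $L$, for all widths and output dimensions at once. We start from $L=0$, where networks are affine maps and every parameter counts as irreducible. In that case, convergence at two points gives convergence of the coefficients.

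Let $L\ge1$, $K=K_{L-1}$ and $F=F_{L-1}$, so that $\overline K\subset F$ by \eqref{eq:depth}. The entries of $\eta$ lie in $\calC$, and $\sigma$ maps $K_{k-1}$ into $K_k$. Hence
\[
y_j(x,t)=q^L_{\eta(t),j}(x),\qquad 1\le j\le n_L,
\]
are elements of $K$. By Corollary~\ref{cor:layers}, the germs $q_i=q^L_{\theta,i}$ are essential over $F$ and distinct up to sign. Form the clusters of $y_1,\dots,y_{n_L}$, taking $q_i$ as the center whenever a cluster has limit $\pm q_i$.

Fix $i$. By (iii), there is an output coordinate $o$ with $W^{L+1}_{o,i}\ne0$. Proposition~\ref{prop:structure}, applied to this coordinate of $u_{\eta(t)}$, shows that
\[
b^{L+1}_o+\sum_{j=1}^{n_L}W^{L+1}_{o,j}\,\sigma(q_j)-\sum_{J,r}c_{J,r}\,\sigma^{(r)}(z_J)
\]
is D-finite over $F$. After collecting equal germs, this expression has the form considered in Proposition~\ref{prop:indep}. If $q_i$ were not a center, the coefficient of $\sigma(q_i)$ would be nonzero, contradicting part (a) of that proposition.

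So every $q_i$ is a center, and there are $n_L$ disjoint clusters among $n_L$ indices. Every index therefore forms a cluster by itself, and $\bar y=Q_Lq^L_\theta$ for a signed permutation matrix $Q_L$. Apply the last assertion of Proposition~\ref{prop:structure} to each output coordinate. It shows that the output weights of $\eta(t)$ lie in $\calO$, that is, they converge. The output biases converge as well, because $u_{\eta(t)}$ and all $\sigma(y_j)$ have finite limits.

Finally, $y$ is the network with $L-1$ hidden layers given by the first $L$ affine maps of $\eta(t)$. Its limit $Q_Lq^L_\theta$ is the network with parameter
\[
(W^1,b^1,\dots,W^{L-1},b^{L-1},Q_LW^L,Q_Lb^L),
\]
which is irreducible. The induction hypothesis gives the convergence of the remaining entries of $\eta(t)$ and the matrices $Q_1,\dots,Q_{L-1}$. The identity $q^L_{\eta_*}=Q_Lq^L_\theta$ holds for small $x>0$, and hence on $\R$ by analyticity.
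\end{proof}

\subsection{From one to several input dimensions}

\begin{lemma}\label{lem:ball}
Let $\theta\in\Theta$. If $u_{\theta_m}\to u_\theta$ uniformly on a ball $B(x_0,r)\subset\R^d$, then $(\theta_m)_m$ is bounded.
\end{lemma}

\begin{proof}
Otherwise, the definable family
\[
Y_t=\{\eta\in\R^N:\ |\eta|>t,\ |u_\eta-u_\theta|<1/t\text{ on }B(x_0,r)\},\qquad t>0,
\]
consists of nonempty sets. By (O4), there is a definable curve $\eta(t)\in Y_t$. Write $\eta(t)=(W^k(t),b^k(t))_k$, and let $v_1,\dots,v_d$ be a basis of directions that are good for $\theta$. Apply Lemma~\ref{lem:curve} on each line $x\mapsto x_0+xv_i$. All layers of $\eta(t)$ after the first converge, and so do $W^1(t)v_i$ and $W^1(t)x_0+b^1(t)$. Hence $W^1(t)$ and $b^1(t)$ converge too. This contradicts $|\eta(t)|>t$.
\end{proof}

The next lemma turns smallness at the samples into smallness on a ball.

\begin{lemma}\label{lem:sampling}
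For generic $X$ there is $r>0$ with the following property. If $\theta,\eta\in\R^N$, $0<\varepsilon<r$, and $|u_\eta(x_i)-u_\theta(x_i)|<\varepsilon$ for all $i$, then $|u_\eta-u_\theta|<\varepsilon$ on at least one of the balls $B(x_i,r)$.
\end{lemma}

\begin{proof}
Consider the tuples $(\theta,\eta,\varepsilon,X)$ with $\varepsilon>0$ for which the analytic function $|u_\eta-u_\theta|^2-\varepsilon^2$ vanishes at every $x_i$ but not identically. Let $Y$ be the projection of this definable set to the coordinates $(\varepsilon,X)$. The zero set of a nonzero analytic function on $\R^d$ has empty interior, so (O3) gives
\[
\dim Y\le2N+1+S(d-1)=Sd .
\]
The set $Y_0=\{X:(0,X)\in\operatorname{cl}Y\}$ is closed, and $\{0\}\times Y_0\subset\operatorname{cl}Y\setminus Y$. Thus $\dim Y_0<Sd$, and $Y_0$ is null.

For $X\notin Y_0$, choose $r$ such that $(0,r)\times\prod_iB(x_i,r)$ does not meet $Y$. Let $\theta,\eta,\varepsilon$ be as in the statement. If the conclusion failed, then by continuity $|u_\eta-u_\theta|$ would take the value $\varepsilon$ in each ball. It is not identically $\varepsilon$, so this would give a point of $Y$ in the product above.
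\end{proof}

We can now prove the boundedness theorem.

\boundedness*

\begin{proof}
Suppose not, and pass to a subsequence with $|\theta_m|\to\infty$. Assume first that the samples converge. By Lemma~\ref{lem:sampling}, a further subsequence of $(u_{\theta_m})_m$ converges to $u_\theta$ uniformly on one of the finitely many balls $B(x_i,r)$. This contradicts Lemma~\ref{lem:ball}.

Under $\rmL^p$ convergence, a subsequence converges pointwise on a set $\Omega_0\subset\Omega$ of positive measure. Since $\Omega_0^S$ has positive measure, it contains a generic tuple, and the first case applies.
\end{proof}

\begin{corollary}\label{cor:limit}
In Theorem~\ref{thm:boundedness}, if $\sigma=\tanh$, then $\dist(\theta_m,G\theta)\to0$. If $\sigma$ is one of the functions \eqref{eq:silu} and $\theta\in\Theta'$, then $\dist(\theta_m,G'\theta)\to0$.
\end{corollary}

\begin{proof}
The sequence is bounded, so it suffices to show that each limit point $\eta$ lies in the orbit. In the $\rmL^p$ case, $u_\eta=u_\theta$ on $\Omega$. In the sampled case, $u_\eta=u_\theta$ at the points of $X$, and hence on a ball, by Lemma~\ref{lem:sampling} with $\varepsilon\to0$. In both cases $u_\eta=u_\theta$ on $\R^d$ by analyticity, and Lemma~\ref{lem:ident} applies.
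\end{proof}

\section{Proof of the manifold structure}\label{sec:manifold}

The function $(\theta,x)\mapsto u_\theta(x)$ is smooth on $\R^N\times\R^d$, so each of its mixed derivatives is bounded on bounded sets. Taylor's formula in $\theta$, applied to the $x$-derivatives of order at most $\ell$, then shows that $\rho:\R^N\to\rmV$ is smooth and that its derivatives can be computed pointwise. For $\tanh$, the first assertion below is \cite[Theorem~1.3]{GT}, and the second is proved there for almost every $X$.

\begin{lemma}\label{lem:immersion}
The differential $\D\rho(\theta)$ is injective at every $\theta\in\Theta$. For generic $X$, the same is true of the differential of $\theta\mapsto\ev_X(u_\theta)$.
\end{lemma}

\begin{proof}
Let $\dot\theta=(\dot W^k,\dot b^k)_k$ lie in the kernel of $\D\rho(\theta)$, and let $\dot q^k$ be the derivative of $q^k=q^k_\theta$ in this direction. Then $\dot q^{L+1}=0$ on $\R^d$ by analyticity. Restrict all functions to the line through $0$ with a good direction $v$. The chain rule gives
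\[
\dot q^{k+1}_i=\dot b^{k+1}_i+\sum_j\dot W^{k+1}_{i,j}\,\sigma(q^k_j)+\sum_jW^{k+1}_{i,j}\,\dot q^k_j\,\sigma'(q^k_j).
\]
By induction, $\dot q^k_j\in F_{k-1}$ for all $k$ and $j$. Suppose that $\dot q^{k+1}=0$ with $k\ge1$. Corollary~\ref{cor:layers} and Proposition~\ref{prop:indep}(a) give $\dot W^{k+1}=0$ and $W^{k+1}_{i,j}\dot q^k_j=0$ for all $i,j$. Hence $\dot b^{k+1}=0$, and $\dot q^k=0$ by (iii). Descending to $\dot q^1=0$, we obtain $\dot b^1=0$ and $\dot W^1v=0$. Good directions span $\R^d$, so $\dot\theta=0$.

Consequently, for $\theta\in\Theta$ and $\dot\theta\ne0$, the zero set of $\dot q^{L+1}$ has dimension at most $d-1$. By (O3), the tuples $X$ whose points all lie in one such zero set form a definable set of dimension at most $2N+S(d-1)<Sd$. Its closure is null.
\end{proof}

\mainthm*

\begin{proof}
Fix $\theta\in\Theta$. By Lemma~\ref{lem:immersion}, the range $E$ of $\D\rho(\theta)$ has dimension $N$. Let $P:\rmV\to E$ be a continuous linear projection. By the inverse function theorem, $P\circ\rho$ maps an open neighborhood $U\subset\Theta$ of $\theta$ diffeomorphically onto an open subset of $E$. Thus $\rho(U)$ is the graph of a smooth map from that subset to $\ker P$.

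Let $U_0\subset U$ be a compact neighborhood of $\theta$. By Corollary~\ref{cor:limit} and the $G$-invariance of $\rho$, there is an open ball $B\subset\rmV$ around $u_\theta$ with $\rho(\R^N)\cap B\subset\rho(U_0)$. Since $\rho(U_0)$ is compact,
\[
\operatorname{cl}(\rho(\R^N))\cap B=\M\cap B=\rho(U)\cap B .
\]
So $\M$ is open in $\operatorname{cl}(\rho(\R^N))$ and is locally a smooth graph over an $N$-dimensional subspace. This proves the first two assertions. It also shows that $\rho:\Theta\to\M$ is a local diffeomorphism. Its fibers are the $G$-orbits by Lemma~\ref{lem:ident}, so $\M$ is diffeomorphic to $\Theta/G$.

For generic $X$, the map $\ev_X$ is a smooth immersion of $\M$ by Lemma~\ref{lem:immersion}. By Corollary~\ref{cor:limit}, if $u_m,u\in\M$ and $\ev_X(u_m)\to\ev_X(u)$, then $u_m\to u$ in $\rmV$. Hence $\ev_X$ is injective and has a continuous inverse on its image.
\end{proof}

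\begin{proof}[Proof of Corollary~\ref{cor:lipschitz}]
Let $\Phi(\theta)$ denote either $u_\theta\in\rmL^1(\Omega,\R^{d'})$ or $\ev_X(u_\theta)$. If the corresponding estimate fails, there are $\theta_m\in\Xi$ and $\eta_m\in\R^N$ with
\[
\|\Phi(\eta_m)-\Phi(\theta_m)\|<\tfrac1m\min\{1,\dist(\eta_m,G\theta_m)\}.
\]
Along a subsequence, $\theta_m\to\theta\in\Xi$, and then $\Phi(\eta_m)\to\Phi(\theta)$. Moving $\eta_m$ within its orbit changes neither side of the inequality. By Corollary~\ref{cor:limit}, we may thus assume $\eta_m\to\theta$. Since $\Phi$ is $C^1$ and $\D\Phi(\theta)$ is injective, there is $c>0$ with $\|\Phi(\eta_m)-\Phi(\theta_m)\|\ge c|\eta_m-\theta_m|$ for large $m$. This is a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:silu}]
The two preceding proofs use only Lemma~\ref{lem:ident}, Corollary~\ref{cor:limit}, Lemma~\ref{lem:immersion}, and a free isometric action of a finite group that preserves $\rho$. All of these are available for $\Theta'$ and $G'$.
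\end{proof}

It remains to count the components.

\components*

\begin{proof}
Call $W^k$ \emph{rigid} if $k\le L$ and $n_{k-1}=1$, or if $k\ge2$ and $n_k=1$. The complement of $\Theta$ is a finite union of linear subspaces. The hyperplanes among them are exactly those on which one entry of a rigid matrix vanishes. Removing finitely many subspaces of codimension at least $2$ does not disconnect a convex open set. Hence the components of $\Theta$ correspond to the sign patterns of the rigid matrices, and those of $\M\cong\Theta/G$ to the $G$-orbits of these patterns.

We first factor out the symmetries of each hidden layer $k$ with $n_k\ge2$. If only one adjacent matrix is rigid, its signs can all be made positive. Both are rigid exactly when $k\in\calB$. The only invariant is then the number $r_k\in\{0,\dots,n_k\}$ of neurons whose incoming and outgoing weights have equal signs, and we call the layer a \emph{link} between its two neighbors. The remaining rigid matrices have size $1\times1$. We call them links too, each with its sign as invariant.

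The links form disjoint paths whose vertices are layers of width one. The symmetries still available are the sign changes of hidden layers of width one. Each of them reverses the adjacent links, where reversal means $r_k\mapsto n_k-r_k$ or a change of sign. On a path with a hidden endpoint, every set of links can be reversed in this way. A path without a hidden endpoint joins the input to the output, and such a path exists exactly when $\chi=1$.

If $\chi=0$, there are therefore $\prod_{k\in\calB}(\lfloor n_k/2\rfloor+1)$ orbits. If $\chi=1$, the sets that can be reversed are those of even size. Each class under arbitrary reversals then splits into two orbits, unless $r_k=n_k/2$ for some $k$. The number of classes that split is $\prod_{k\in\calB}\lceil n_k/2\rceil$. Layers in $\calB$ of width one contribute the factor $1$ to both products.
\end{proof}

\section{Conclusion}

The manifold theorem of \cite{BGMP} holds for tanh networks of every depth, on the whole irreducible set. This set consists of exactly the parameters at which convergence of networks forces bounded weights, and $2N+1$ generic evaluations suffice to detect such convergence.

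Our argument gives no bound on the constant in Corollary~\ref{cor:lipschitz}, and it would be useful to know how this constant grows near reducible parameters. The argument also relies on a strictly layered architecture, so it does not cover skip connections. Finally, it needs activations with poles, which leaves out the GELU defined through the error function.

\begin{thebibliography}{99}
\small
\bibitem{Amir} T.~Amir, S.~J.~Gortler, I.~Avni, R.~Ravina and N.~Dym. Neural injective functions for multisets, measures and graphs via a finite witness theorem. In \emph{Advances in Neural Information Processing Systems} 36, 2023.
\bibitem{ADH} M.~Aschenbrenner, L.~van den Dries and J.~van der Hoeven. \emph{Asymptotic Differential Algebra and Model Theory of Transseries}. Princeton University Press, 2017.
\bibitem{BGMP} I.~Bioli, I.~C.~Gonnella, C.~Marcati and F.~Pichi. Irreducible shallow tanh neural networks are a manifold. arXiv:2611.30553, 2026.
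\bibitem{deBoor} C.~de Boor. Divided differences. \emph{Surv. Approx. Theory} 1:46--69, 2005.
\bibitem{vdD} L.~van den Dries. \emph{Tame Topology and O-minimal Structures}. Cambridge University Press, 1998.
\bibitem{DL} L.~van den Dries and A.~H.~Lewenberg. $T$-convexity and tame extensions. \emph{J. Symbolic Logic} 60:74--102, 1995.
\bibitem{Fefferman} C.~Fefferman. Reconstructing a neural net from its output. \emph{Rev. Mat. Iberoamericana} 10:507--555, 1994.
\bibitem{Fernandez} D.~Fern\'andez. Singular parameters and missing limits in neural PDE solvers. arXiv:2610.06770, 2026.
\bibitem{Fukumizu} K.~Fukumizu. A regularity condition of the information matrix of a multilayer perceptron network. \emph{Neural Networks} 9:871--879, 1996.
\bibitem{GT} P.~Grohs and M.~Tr\"odler. Full rank and stable sampling of tanh networks. arXiv:2611.25867, 2026.
\bibitem{JPS} A.~Jim\'enez-Pastor, V.~Pillwein and M.~F.~Singer. Some structural results on $\mathrm D^n$-finite functions. \emph{Adv. in Appl. Math.} 117:102027, 2020.
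\bibitem{Kolchin} E.~R.~Kolchin. Algebraic groups and algebraic dependence. \emph{Amer. J. Math.} 90:1151--1164, 1968.
\bibitem{Miller} C.~Miller. Basics of o-minimality and Hardy fields. In \emph{Lecture Notes on O-minimal Structures and Real Analytic Geometry}, Springer, 2012.
\bibitem{PRV} P.~Petersen, M.~Raslan and F.~Voigtlaender. Topological properties of the set of functions generated by neural networks of fixed size. \emph{Found. Comput. Math.} 21:375--444, 2021.
\bibitem{PS} M.~van der Put and M.~F.~Singer. \emph{Galois Theory of Linear Differential Equations}. Springer, 2003.
\bibitem{Sontag} E.~D.~Sontag. For differential equations with $r$ parameters, $2r+1$ experiments are enough for identification. \emph{J. Nonlinear Sci.} 12:553--583, 2002.
\bibitem{Sussmann} H.~J.~Sussmann. Uniqueness of the weights for minimal feedforward nets with a given input-output map. \emph{Neural Networks} 5:589--593, 1992.
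\bibitem{Theiss} M.~Theiss, L.~Braun, A.~M.~Saxe and E.~Grant. Parameter symmetries determine representational geometry in overparameterized nonlinear networks. arXiv:2609.39078, 2026.
\bibitem{VB} V.~Vla\v{c}i\'c and H.~B\"olcskei. Affine symmetries and neural network identifiability. \emph{Adv. Math.} 376:107485, 2021.
\bibitem{Wilkie} A.~J.~Wilkie. Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function. \emph{J. Amer. Math. Soc.} 9:1051--1094, 1996.
\end{thebibliography}

\appendix

\section{Proof of independence over a differential field}\label{app:indep}

Fix a base field $F$. Let $\Lambda=F((z))$ be the field of formal Laurent series with derivation $d/dz$, whose constants are $F$. Write $\ord$ for the order in $z$. We detect poles by embedding fields of germs into $\Lambda$. A \emph{differential} homomorphism is a ring homomorphism that commutes with the derivations, and a nonzero differential ring is \emph{simple} if its only differential ideals are $0$ and itself.

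The first lemma is an algebraic form of the private pole argument of \cite{Fefferman,VB}. Its first step is the usual proof of the Kolchin--Ostrowski theorem for exponentials (cf.\ \cite{Kolchin}), and its last step uses the Taylor homomorphism of differential algebra.

\begin{lemma}[A private pole]\label{lem:pole}
Let $n\ge1$, and let $q_1,\dots,q_n$ be essential over $F$ and distinct up to sign. Put $E_j=e^{2\psi(q_j)}$ and $M=F(E_1,\dots,E_n)$. There are an index $j_*$ and a differential embedding $T:M\to\Lambda$ such that $\ord T(c)=0$ for all $c\in F^\times$, and
\[
\ord T(\tanh\psi(q_{j_*}))=-1,\qquad\ord T(\tanh\psi(q_j))\ge0\quad(j\ne j_*).
\]
\end{lemma}

\begin{proof}
\emph{Step 1: a simple ring.} Let $\Gamma$ be the multiplicative group generated by the $E_j$. Its elements are positive elements of $H$ with logarithmic derivative in $F$. Since $F$ is algebraically closed, the finitely generated group $\Gamma/(\Gamma\cap F)$ is torsion-free, hence free. For the same reason, no $E_j$ lies in $F$. Choose $Y_1,\dots,Y_s\in\Gamma$ representing a basis of this group. In multi-index notation,
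\[
E_j=c_jY^{a_j},\qquad c_j\in F\cap H,\quad c_j>0,\quad a_j\in\Z^s\setminus\{0\}.
\]

Let $A=F[U_1^{\pm1},\dots,U_s^{\pm1}]$ be the Laurent polynomial ring, and extend $\partial$ to it by $\partial U_i=(\partial Y_i/Y_i)U_i$. Then $U_i\mapsto Y_i$ defines a differential homomorphism $A\to M$. We claim that $A$ is simple. In a nonzero differential ideal, take a nonzero element with the fewest terms, and multiply it by a unit so that its constant term is $1$. Its derivative has fewer terms and so vanishes. Each of its terms $cU^a$ therefore has derivative $0$. Then $cY^a\in\C^\times$, so $Y^a\in F$ and $a=0$. The element is thus $1$, which proves the claim. In particular $A\to M$ is injective, and we identify $A$ with its image, whose fraction field is $M$.

\emph{Step 2: a point where exactly one $E_j$ equals $-1$.} Choose $\nu\in\Z^s$ orthogonal to no nonzero vector among the $a_j$ and $a_i\pm a_j$. Replacing $q_j$ by $-q_j$ inverts $E_j$ and does not affect the statement. So we may assume that $m_j=\nu\cdot a_j>0$ for all $j$. Let $m=m_{j_*}$ be the largest of these integers, and put
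\[
\zeta=c_{j_*}^{-1/m}e^{\ii\pi/m}\in F^\times,
\]
using the positive root in $H$. Let $\varphi:A\to F$ be the $F$-algebra homomorphism with $\varphi(Y_i)=\zeta^{\nu_i}$. Then
\[
\varphi(E_j)=c_j\,c_{j_*}^{-m_j/m}\,e^{\ii\pi m_j/m},
\]
and in particular $\varphi(E_{j_*})=-1$. Conversely, suppose that $\varphi(E_j)=-1$. Since $0<m_j\le m$, the imaginary part vanishes only if $m_j=m$. Then $c_j=c_{j_*}$, and $a_j=a_{j_*}$ by the choice of $\nu$. Thus $E_j=E_{j_*}$. As $\psi$ is injective, $q_j=q_{j_*}$ and $j=j_*$.

\emph{Step 3: expansion at that point.} For $a\in A$, define
\[
T(a)=\sum_{r\ge0}\varphi(\partial^ra)\frac{z^r}{r!}\in F[[z]] .
\]
By the Leibniz rule, $T$ is a differential homomorphism. It is injective because $A$ is simple, so it extends to $M$. For $c\in F$, the constant term of $T(c)$ is $c$. By Step~2, $T(1+E_j)$ has order $0$ if $j\ne j_*$, whereas
\[
T(1+E_{j_*})=-2\,\partial\bigl(\psi(q_{j_*})\bigr)\,z+\cdots .
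\]
The displayed coefficient is nonzero because $E_{j_*}$ is not constant. The lemma follows from $\tanh\psi(q_j)=1-2/(1+E_j)$.
\end{proof}

To extend $T$ to D-finite elements, we use the following facts \cite[Section~1.3, in particular Propositions~1.20 and~1.22]{PS}. Let $M$ be a differential field of characteristic $0$ with algebraically closed constants, and let $\calL$ be a monic linear differential operator over $M$ of positive order. A \emph{Picard--Vessiot ring} for $\calL$ is a simple differential $M$-algebra generated by the entries of a fundamental matrix of $\calL$ and the inverse of its determinant. Such a ring exists, is a domain, and is unique up to differential $M$-isomorphism. A differential field extension of $M$ is the fraction field of such a ring if and only if it has the same constants as $M$ and is generated by the entries of a fundamental matrix.

\begin{lemma}\label{lem:extension}
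Let $M$ be a differential field with $F\subset M\subset H_\C$, and let $T:M\to\Lambda$ be a differential embedding with $T(F)\subset F[[z]]$. If $w\in H_\C$ is D-finite over $F$, then $T$ extends to a differential embedding of $M(w,\partial w,\dots)$ into $\Lambda$.
\end{lemma}

\begin{proof}
Let $\calL$ be a monic operator over $F$ of positive order with $\calL w=0$. Take the fraction field of a Picard--Vessiot ring for $\calL$ over $H_\C$. Inside it, let $M_1$ be the field generated over $M$ by the entries of a fundamental matrix. Its constants are $\C$, so it is the fraction field of a Picard--Vessiot ring $A_1$ over $M$. It contains $w$, which is a $\C$-linear combination of the fundamental solutions.

The operator $T(\calL)$ is monic with coefficients in $F[[z]]$. Solving recursively for Taylor coefficients gives it a fundamental matrix over $F[[z]]$. Hence $\Lambda$ is itself a Picard--Vessiot ring for $T(\calL)$ over $\Lambda$. Now regard $\Lambda$ as an $M$-algebra through $T$. The quotient of $A_1\otimes_M\Lambda$ by a maximal proper differential ideal is another Picard--Vessiot ring for $T(\calL)$ over $\Lambda$. The constants of $\Lambda$ are algebraically closed, so by uniqueness this quotient is $\Lambda$-isomorphic to $\Lambda$. We obtain a differential homomorphism $A_1\to\Lambda$ that extends $T$. It is injective because $A_1$ is simple, and so it extends to $M_1$.
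\end{proof}

\independence*

\begin{proof}
Discard the indices $j$ for which all $c_{j,r}$ vanish, and take $M$, $T$ and $j_*$ from Lemma~\ref{lem:pole}. By induction on $r$, the function $\sigma^{(r)}(s)$ is a polynomial of degree $r+1$ in $\tanh\psi(s)$, with coefficients in $\R[s]$ and leading coefficient
\[
(-1)^rr!\,\beta(s)\,\psi'(s)^r .
\]
This nonzero polynomial, evaluated at the nonconstant germ $q_{j_*}$, gives an element of $F^\times$. Hence $T(\sigma^{(r)}(q_{j_*}))$ has order exactly $-(r+1)$, while $T(\sigma^{(r)}(q_j))$ has nonnegative order for $j\ne j_*$. The term with the largest $r$ such that $c_{j_*,r}\ne0$ cannot cancel, so $g\in M$ satisfies
\begin{equation}\label{eq:pole}
\ord T(g)<0 .
\end{equation}

(a) By \eqref{eq:pole}, $\ord T(\partial^rg)=\ord T(g)-r$ for all $r$. These orders are distinct, and $T$ maps $F^\times$ to series of order $0$. So the derivatives of $g$ are linearly independent over $F$.

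(b) We have $g\in F^+\cap H$. Suppose that $E=e^{\psi(g)}$ lies in $F^+$. Then $E$ is algebraic over a differential field $M_2$ generated over $M$ by finitely many elements that are D-finite over $F$, together with their derivatives. By repeated use of Lemma~\ref{lem:extension}, $T$ extends to $M_2$.

Let $E^\kappa+\sum_{i<\kappa}a_iE^i=0$ be the minimal equation of $E$ over $M_2$, so that $a_0\ne0$. Put $\omega=\partial E/E=\partial(\psi(g))\in M$. Differentiating the equation and subtracting $\kappa\omega$ times the original gives
\[
\sum_{i<\kappa}\bigl(\partial a_i+(i-\kappa)\omega a_i\bigr)E^i=0 .
\]
By minimality, $\partial a_0/a_0=\kappa\omega$. The logarithmic derivative of a nonzero Laurent series has order at least $-1$, so $\ord T(\omega)\ge-1$. On the other hand, $\psi$ is a nonconstant polynomial, so \eqref{eq:pole} gives $\ord T(\psi(g))\le-1$ and hence $\ord T(\omega)\le-2$. This contradiction shows that $E\notin F^+$.
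\end{proof}

\section{Proof of the identifiability lemma}\label{app:ident}

\identifiability*

\begin{proof}
\emph{Step 1: the preactivations agree up to sign and order.} For each direction $v$ that is good for $\theta$, apply Lemma~\ref{lem:curve} on the line $\R v$ to the constant curve $\eta$. This gives signed permutation matrices $Q_k$ with $q^k_\eta(v)=Q_kq^k_\theta(v)$. There are finitely many lists $(Q_k)_k$, so one of them works for a set of $v$ of positive measure. By analyticity,
\begin{equation}\label{eq:match}
q^k_\eta=Q_kq^k_\theta\quad\text{on }\R^d,\qquad1\le k\le L+1,
\end{equation}
where $Q_{L+1}$ is the identity. Write $\eta=(\widetilde W^k,\tilde b^k)_k$. For $0\le k\le L$, the constant $1$ and the entries of $h^k_\theta$ are linearly independent over $\R$. This is clear for $k=0$, and otherwise follows from Corollary~\ref{cor:layers} on a good line.

\emph{Step 2: the hyperbolic tangent.} Since $\tanh$ is odd, $h^k_\eta=Q_kh^k_\theta$ for $0\le k\le L$, where $Q_0$ is the identity. Comparing coefficients in \eqref{eq:match} gives $\widetilde W^kQ_{k-1}=Q_kW^k$ and $\tilde b^k=Q_kb^k$. Thus $\eta\in G\theta$.

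\emph{Step 3: the activations \eqref{eq:silu}.} After permuting the neurons of $\eta$, we may assume that every $Q_k$ is diagonal. Fix $1\le k\le L$, and let $I$ be the set of positions where $Q_k$ has the entry $-1$. Since $\sigma(-s)=\sigma(s)-s$, equation \eqref{eq:match} in layer $k+1$ reads
\[
\widetilde W^{k+1}h^k_\theta-\sum_{i\in I}\widetilde W^{k+1}_{:,i}\,q^k_{\theta,i}+\tilde b^{k+1}=Q_{k+1}\bigl(W^{k+1}h^k_\theta+b^{k+1}\bigr).
\]
On a good line, the $q^k_{\theta,i}$ lie in $F_{k-1}$. The independence over $F_{k-1}$ in Corollary~\ref{cor:layers} therefore gives $\widetilde W^{k+1}=Q_{k+1}W^{k+1}$. It follows that $\sum_{i\in I}W^{k+1}_{:,i}q^k_{\theta,i}$ is constant on $\R^d$. Comparing the coefficients of $h^{k-1}_\theta$, we get $\sum_{i\in I}W^{k+1}_{:,i}W^k_{i,:}=0$, so $I=\emptyset$ by \eqref{eq:iv}. Thus every $Q_k$ is the identity, and comparing coefficients in \eqref{eq:match} gives $\eta=\theta$.
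\end{proof}

\end{document}
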